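\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\bn}{\bits^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\RInf}{\mathrm{RInf}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\sign}{\mathrm{sign}}
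\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\TopDown}{\textsc{TopDown}}

\title{Smaller trees and optimal error for top-down induction\\ via a regularized splitting criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a new splitting criterion for {\sl top-down decision tree learning} from uniform random examples. For every target $f:\bn\to\bits$, size $s$ and accuracy $\eps$, it grows a tree of size $s^{O((\log s)/\eps^2)}$ with error at most $\opt_s+\eps$, where $\opt_s$ is the least error of a size-$s$ tree. Earlier top-down guarantees for arbitrary targets, based on the noisy-influence criterion of Blanc, Gupta, Lange, and Tan, have $(\log s)^2$ in the exponent and error $O(\opt_s)+\eps$. Our criterion fits a low-degree polynomial under a {\sl total variation} penalty and splits on the attribute along which the fit varies most.

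We also show that noisy influence itself reaches error $\opt_s+\eps$ at size $s^{\tilde O((\log s)^{4/3}/\eps^2)}$. This improves both the size and the error of the best known reconstruction algorithm and tolerant tester for decision trees with polylogarithmically many queries. Finally, we prove that noisy influence can require size $s^{(\log s)^{1+\Omega(1)}}$, so the change of criterion is necessary.
\end{abstract}

\section{Introduction}

Most decision trees used in practice are grown greedily. Heuristics such as ID3, C4.5, and CART assign a score to each attribute, split on the best one, and never reconsider the choice. We study how close a procedure of this kind can come to the best tree of a given size.

\paragraph{Top-down algorithms and universal guarantees.}
A top-down algorithm is specified by its {\sl splitting criterion}, the rule that scores the attributes at a leaf. A guarantee is {\sl universal} if it holds for every target $f$ and every $s$: the algorithm must approach $\opt_s$, the least error of a size-$s$ tree, before its own tree becomes too large. The classical criteria have no such guarantee. They look only at correlations with single attributes, and so cannot detect even a parity of two attributes~\cite{Kea96}.

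\paragraph{Prior work: the noisy-influence criterion.}
Blanc, Gupta, Lange, and Tan~\cite{BGLT20} proposed splitting on {\sl noisy influence}, a weighted sum of squared correlations with small sets of attributes. Their main theorem states that this reaches error $O(\opt_s)+\eps$ at size $s^{\tilde O((\log s)^2/\eps^2)}$, and they asked whether $\opt_s+\eps$ is attainable.

Their proof uses Theorem~3.3 of O'Donnell, Saks, Schramm, and Servedio~\cite{OSSS05}, which was later found to be false; see~\cite[Remark~1]{BLT22}. We do not use that result. Blanc, Lange, and Tan~\cite{BLT22} proved a bound of $s^{O((\log s)^2/\eps^3)}$, again with error $O(\opt_s)+\eps$, for a version of the criterion that is estimated with membership queries. From it they derived a reconstruction algorithm and a tolerant tester. To our knowledge these are the strongest universal guarantees for a greedy criterion to date.

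\subsection{Our contributions}

\begin{enumerate}
\item {\sl A regularized splitting criterion.} At each leaf we fit a low-degree polynomial $g$ to the target, with a penalty proportional to $\sum_i\|D_ig\|_1$, where $D_i$ is the discrete derivative. We split on the attribute that contributes most to the penalty. As in~\cite{BGLT20}, the rule depends only on correlations with small sets of attributes. It achieves error $\opt_s+\eps$ and removes a factor of $\log s$ from the exponent of the size.

\item {\sl A sharper analysis of noisy influence.} The criterion of~\cite{BGLT20}, run at a different noise rate, also achieves $\opt_s+\eps$, with $(\log s)^{4/3}$ in place of $(\log s)^2$. The main ingredient is a new inequality relating decision trees to squared influences. Noisy influence can be estimated with very few queries, so the improvement carries over to reconstruction and testing.

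\item {\sl A separation between the two criteria.} For noisy influence, the exponent $4/3$ cannot be lowered to $1$. Along the way we answer a question of~\cite{OSSS05} about real-valued decision trees (Remark~\ref{rem:osss}).
\end{enumerate}

\subsection{Formal statements of our algorithm and results}

\paragraph{Setting and notation.}
Inputs are uniform on $\bn$, and norms, inner products, and covariances refer to this distribution. We write $\error_f(T)=\Pr[T(\bx)\ne f(\bx)]$. The size of a tree is its number of leaves, and no path queries an attribute twice. For a node $v$ of depth $|v|$, the function $f_v$ is $f$ restricted by the path to $v$. We view it as a function on $\bn$ that ignores the fixed attributes. A {\sl partial tree} $T^\circ$ has unlabeled leaves, and its {\sl $f$-completion} $T^\circ_f$ gives leaf $\ell$ the label $\sign(\E[f_\ell])$. A random leaf $\bell$ equals $\ell$ with probability $2^{-|\ell|}$. Throughout, $\log$ is base two, $s\ge2$, $\eps\in(0,\frac12)$, and
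\[ k:=\lceil\log(4s/\eps)\rceil,\qquad \gamma:=\frac{\eps}{2\log s}. \]

\paragraph{The two criteria.}
For $g:\bn\to\R$, let $\hat g(S)=\E[g(\bx)\prod_{i\in S}\bx_i]$ and $D_ig=\frac12(g_{x_i=1}-g_{x_i=-1})$. The {\sl total variation} of $g$ is the seminorm $\TV(g):=\sum_i\|D_ig\|_1$.

\begin{definition}[Regularized influence]
For $f:\bn\to\bits$, let $\cR f$ be the polynomial $g$ of degree at most $k$ that minimizes the strictly convex function
\[ \cL_f(g):=\|f-g\|_2^2+2\gamma\,\TV(g). \]
The {\sl regularized influence} of $i$ on $f$ is $\RInf_i(f):=\|D_i\cR f\|_1$.
\end{definition}

\begin{definition}[Noisy influence, as used in~\cite{BGLT20}]
For $\delta\in(0,1)$ and $d\ge1$,
\[ \Inf_i^{(\delta,d)}(f):=\sum_{S\ni i,\ |S|\le d}(1-\delta)^{|S|}\hat f(S)^2. \]
\end{definition}

Figure~\ref{fig:alg} gives the top-down algorithm for a general criterion $\cC$. With $\cC=\Inf^{(\delta,d)}$ and $d=\log(1/\eps)/\delta$ it is the algorithm \textsc{BuildStabilizingDT} of~\cite{BGLT20}.

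\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
$\TopDown_f(\cC,t)$:\smallskip

Start with the one-leaf tree $T^\circ$. While $T^\circ$ has fewer than $t$ leaves and some leaf can be split:
\begin{enumerate}
\item {\sl Score:} For each leaf $\ell$ and each attribute $i$ not queried on the path to $\ell$, let
\[ \score(\ell,i)=2^{-|\ell|}\cdot\cC_i(f_\ell). \]
\item {\sl Split:} Take a pair $(\ell,i)$ of highest score and replace $\ell$ by a query to $x_i$.
\end{enumerate}
Return $T^\circ_f$.
\end{minipage}}
\caption{The top-down algorithm. Scores and leaf labels are estimated from random examples.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Main result]\label{thm:main}
There is a $t=s^{O((\log s)/\eps^2)}$ such that the following holds for every $f:\bn\to\bits$. Given uniform random examples, $\TopDown_f(\RInf,t)$ runs in time $\mathrm{poly}(t,n^{\log(s/\eps)})$ and with probability at least $0.9$ returns a tree $T$ of size at most $t$ with $\error_f(T)\le\opt_s+\eps$.
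\end{theorem}

The dependence on $n$ also improves: the running time stated in~\cite{BGLT20} is $(ns)^{\tilde O((\log s)^2/\eps^2)}$.

\begin{theorem}[Upper bound for noisy influence]\label{thm:noisy}
Let $\delta=1/k$ and $d\ge k$. The conclusion of Theorem~\ref{thm:main} holds for $\TopDown_f(\Inf^{(\delta,d)},t)$, with running time $\mathrm{poly}(t,n^d)$ and
\[ t=s^{O((\log s)^{4/3}\log^2(1/\eps)/\eps^2)}. \]
\end{theorem}

\begin{corollary}[Reconstruction and tolerant testing]\label{cor:rec}
There is a randomized algorithm that, given queries to any $f:\bn\to\bits$, provides query access to a single tree $T$ of size at most $S=s^{O((\log s)^{4/3}\log^2(1/\eps)/\eps^2)}$. With probability at least $0.9$, $\error_f(T)\le\opt_s+\eps$. Each evaluation of $T$ takes $\mathrm{poly}(\log s,1/\eps)\cdot\log n$ queries and $\mathrm{poly}(\log s,1/\eps)\cdot n\log n$ time. For every $\beta$, the same resources suffice to distinguish $\opt_s\le\beta$ from $\opt_S\ge\beta+\eps$ with probability $2/3$.
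\end{corollary}

With these resources, \cite{BLT22} obtain $S=s^{O((\log s)^2/\eps^3)}$ and error $O(\opt_s)+\eps$, and their tester needs a constant-factor gap between the two distances.

\begin{theorem}[Lower bound for noisy influence]\label{thm:lower}
There is a $c>0$ such that the following holds for infinitely many $s$. For all $\delta\in(0,1/\log s]$ and $d\ge\log s$, there is a boolean target $f$ with $\opt_s\le0.01$ on which $\TopDown_f(\Inf^{(\delta,d)},t)$, run with exact scores, has error at least $0.49$ for every $t\le s^{(\log s)^{1+c}}$.
\end{theorem}

This range of $\delta$ and $d$ includes the choices made in~\cite{BGLT20}, in~\cite{BLT22}, and in Theorem~\ref{thm:noisy}.

\subsection{Other related work}

When $\opt_s=0$ and membership queries are available, splitting on ordinary influence gives size $s^{O(\log(s/\eps)\log(1/\eps))}$, and size $s^{\tilde\Omega(\log s)}$ can be necessary for that rule~\cite{BLT20}. The upper bound was recently extended to product distributions, still for $\opt_s=0$~\cite{MGBH26}. For constant $\eps$, Theorem~\ref{thm:main} matches this size for arbitrary targets and without queries. The tester of~\cite{BH21} has a comparable size gap, but it makes $\mathrm{poly}(s)$ queries and is not tolerant.

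Algorithms that search over many candidate subtrees by dynamic programming achieve error $\opt_s+\eps$ with size exactly $s$. They take quasipolynomial time from examples~\cite{MR02}, or almost polynomial time with queries~\cite{BLQT21}, where smoothing is also used. We do not improve on them as proper learners. Our theorems concern algorithms that commit to one split at a time, and Corollary~\ref{cor:rec} concerns query budgets far too small for learning.

Total variation penalties come from image denoising~\cite{ROF92}. Our way of turning per-split progress into a size bound follows~\cite{KM99,BLT20,BGLT20}.

\section{Preliminaries}

We use basic Fourier analysis~\cite{OD14}. For $g:\bn\to\R$, let $g^{\le k}$ be its part of degree at most $k$, and let $\Inf_i(g):=\|D_ig\|_2^2=\sum_{S\ni i}\hat g(S)^2$. For $\rho\in(0,1]^n$, write $\rho^S=\prod_{i\in S}\rho_i$ and
\[ \Stab_\rho(g):=\sum_S\rho^S\hat g(S)^2,\qquad \Inf^\rho_i(g):=\sum_{S\ni i}\rho^S\hat g(S)^2. \]
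For $S\not\ni i$, the coefficient of $g_{x_i=b}$ on $S$ is $\hat g(S)+b\,\hat g(S\cup\{i\})$. Squaring and averaging over $b$ gives the stability gain identity of~\cite{Jon16,BGLT20}, here with unequal noise rates:
\begin{equation}\label{eq:gain}
\E_{\bb}[\Stab_\rho(g_{x_i=\bb})]-\Stab_\rho(g)=(\rho_i^{-1}-1)\,\Inf_i^\rho(g).
\end{equation}

Let $T:\bn\to\bits$ be a decision tree, and let $i(v)$ be the attribute queried at internal node $v$. Define
\[ \lambda_i:=\Pr[T\text{ queries }\bx_i]=\sum_{v:\,i(v)=i}2^{-|v|},\qquad \Delta:=\sum_i\lambda_i. \]
The average depth $\Delta$ is the entropy of a random leaf, so $\Delta\le\log s$ if $T$ has size at most $s$. Since $D_iT(x)=0$ unless $T$ queries $x_i$, we have $\TV(T)\le\Delta$. The degree of $T$ is at most its depth.

\begin{fact}[{\cite[Eq.~(6)]{OSSS05}}; see also~\cite{Lee10}]\label{fact:osss}
For every $g:\bn\to\R$, with $v$ ranging over the internal nodes of $T$,
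\[ \Cov(g,T)=\sum_v2^{-|v|}\langle D_{i(v)}g,D_{i(v)}T_v\rangle\le\sum_i\lambda_i\|D_ig\|_1. \]
\end{fact}

\begin{proof}
If $v$ has children $v'$ and $v''$, then $T_v=x_{i(v)}D_{i(v)}T_v+\frac12(T_{v'}+T_{v''})$. Telescoping gives $T-\E[T]=\sum_v2^{-|v|}x_{i(v)}D_{i(v)}T_v$. Take the inner product with $g$ and use $|D_iT_v|\le1$.
\end{proof}

\section{Our algorithm as a denoising procedure}\label{sec:potential}

Our potential function is the optimal value of the regression problem,
\[ \Psi(f):=\cL_f(\cR f). \]
It lies in $[0,1]$ because $\cL_f(0)=1$. After a split on $x_i$, the two children can reuse the fit of their parent without paying for its variation along $x_i$.

\begin{lemma}[Gain from a split]\label{lem:drop}
For all $f:\bn\to\bits$ and $i\in[n]$,
\[ \Psi(f)-\E_{\bb}[\Psi(f_{x_i=\bb})]\ge2\gamma\,\RInf_i(f). \]
\end{lemma}

\begin{proof}
Let $g=\cR f$. Each $g_{x_i=b}$ has degree at most $k$, so $\Psi(f_{x_i=b})\le\cL_{f_{x_i=b}}(g_{x_i=b})$. Average over $b$. The squared error averages to $\|f-g\|_2^2$. For $j\ne i$ the term $\|D_j(g_{x_i=b})\|_1$ averages to $\|D_jg\|_1$, and for $j=i$ it is zero. The average is therefore $\cL_f(g)-2\gamma\|D_ig\|_1$.
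\end{proof}

The next lemma says that what the fit discards is nearly uncorrelated with every low-degree function of small total variation.

\begin{lemma}[The residual]\label{lem:residual}
Let $g=\cR f$. Then $\|g\|_2\le1$, and $\langle f-g,h\rangle\le\gamma\,\TV(h)$ for every $h$ of degree at most $k$.
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$, optimality of $g$ and the triangle inequality for $\TV$ give
\[ 0\le\cL_f(g+\theta h)-\cL_f(g)\le-2\theta\langle f-g,h\rangle+\theta^2\|h\|_2^2+2\gamma\theta\,\TV(h). \]
Dividing by $\theta$ and letting $\theta\to0$ proves the second claim. Replacing $g$ by $(1-\theta)g$ does not increase $\TV$, so it cannot decrease the squared error. Letting $\theta\to0$ gives $\langle f-g,g\rangle\ge0$, and hence $\|g\|_2^2\le\langle f,g\rangle\le\|g\|_2$.
\end{proof}

\section{A good split is always available}\label{sec:progress}

We now show that if $f$ correlates with a small tree, then each criterion gives some attribute a high score.

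\subsection{Regularized influence}

\begin{lemma}\label{lem:reg-progress}
For every $f:\bn\to\bits$ and every tree $T$ of size at most $s$ and depth at most $k$,
\[ \max_i\RInf_i(f)\ge\frac{\Cov(f,T)-\eps/2}{\log s}. \]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:residual} with $h=T-\E[T]$, and then Fact~\ref{fact:osss}:
\[ \Cov(f,T)\le\Cov(\cR f,T)+\gamma\log s\le(\log s)\cdot\max_i\RInf_i(f)+\eps/2.\qedhere \]
\end{proof}

Lemmas~\ref{lem:drop} and~\ref{lem:reg-progress} measure derivatives in the same norm, $L_1$. This is the source of the saving in Theorem~\ref{thm:main}.

\subsection{Noisy influence}

Noisy influence is an $L_2$ quantity. Applying Cauchy--Schwarz to Fact~\ref{fact:osss} gives $\Cov(g,T)^2\le\Delta\sum_i\lambda_i\Inf_i(g)$, and the analysis of~\cite{BLT22} loses this factor of $\Delta$. We reduce it to about $\Delta^{1/3}$.

\begin{theorem}[A covariance bound with squared influences]\label{thm:L2}
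Let $T:\bn\to\bits$ be a decision tree, let $\|g\|_2\le1$, and let $\eta\in(0,1)$. Then
\[ \Cov(g,T)\le\eta+\Big(3\Delta^{1/3}\big(1+2\ln\tfrac1\eta\big)\sum_i\lambda_i\Inf_i(g)\Big)^{1/2}. \]
\end{theorem}

The proof applies noise to each attribute at a rate proportional to its probability of being queried. We may assume that $T$ is not constant. Write $\lambda(S)=\sum_{i\in S}\lambda_i$ and
\[ V(u):=\sum_{S\ne\emptyset}e^{-u\lambda(S)}\hat T(S)^2. \]
Every nonzero term has $\lambda(S)>0$.

\begin{lemma}\label{lem:decay}
For all $u>0$, $V(u)\le3\Delta^{1/3}/u$.
\end{lemma}

\begin{proof}
Discard the attributes with $\lambda_i=0$. Put $\kappa=\Delta^{1/3}$ and $\rho_i=e^{-u\lambda_i}$, and let $P$ be the operator that multiplies the Fourier coefficient on $S$ by $\rho^S$. By Fact~\ref{fact:osss},
\begin{equation}\label{eq:V}
V(u)=\Cov(PT,T)=\sum_v2^{-|v|}\langle D_{i(v)}PT,D_{i(v)}T_v\rangle.
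\end{equation}
Call $i$ {\sl heavy} if $u\lambda_i\ge1/\kappa$, and {\sl light} otherwise. We bound the two kinds of terms separately.

\medskip\noindent{\bf Heavy attributes.}
This part is in the spirit of the revealment theorem of Schramm and Steif~\cite{SS10}. Apply~\eqref{eq:gain} to each $T_v$ with $i=i(v)$, and sum with weights $2^{-|v|}$. The left sides telescope to $1-\Stab_\rho(T)\le1$. For heavy $i$ we have $\rho_i^{-1}-1\ge u\lambda_i\ge1/\kappa$, so
\[ \sum_{v:\,i(v)\text{ heavy}}2^{-|v|}\,\Inf^\rho_{i(v)}(T_v)\le\kappa. \]
We also have
\[ \sum_v2^{-|v|}\,\Inf^\rho_{i(v)}(T)=\sum_i\lambda_i\Inf_i^\rho(T)=-V'(u). \]
Now $\langle D_iPT,D_iT_v\rangle=\sum_{S\ni i}\rho^S\hat T(S)\hat{T_v}(S)\le(\Inf_i^\rho(T)\,\Inf_i^\rho(T_v))^{1/2}$. By Cauchy--Schwarz over $v$, the heavy terms of~\eqref{eq:V} sum to at most $\sqrt{-\kappa V'(u)}$.

\medskip\noindent{\bf Light attributes.}
These terms sum to at most $\sum_{i\text{ light}}\lambda_i\|D_iPT\|_1$. We combine the derivative formula of Ivanisvili, van Handel, and Volberg~\cite{IVV20} with the orthogonality argument of O'Donnell and Servedio~\cite{OS07}.

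Fix $x$, and let $\by\in\bn$ have independent coordinates with means $\rho_ix_i$, so that $PT(x)=\E[T(\by)]$. Define $\xi_i=\rho_i(\by_i-\rho_ix_i)/(1-\rho_i^2)$. Then
\[ \E[\xi_i]=0,\qquad\E[\xi_i\by_i]=\rho_i,\qquad\E[\xi_i^2]=\frac1{e^{2u\lambda_i}-1}\le\frac1{2u\lambda_i}. \]
Let $Q_i$ indicate that $T$ queries attribute $i$ on input $\by$. It does not depend on $\by_i$, and $D_iT(\by)=Q_i\,D_iT(\by)$. Therefore
\[ D_iPT(x)=\rho_i\E[D_iT(\by)]=\E[T(\by)\,Q_i\xi_i]. \]
The variables $Q_i\xi_i$ are pairwise orthogonal. Indeed, the event that $T$ queries $i$ and later queries $j$ does not depend on $\by_j$, so it contributes zero to $\E[Q_iQ_j\xi_i\xi_j]$, and the same holds with $i$ and $j$ exchanged. Taking $\sigma_i=\sign(D_iPT(x))$ and using Cauchy--Schwarz,
\[ \sum_{i\text{ light}}\lambda_i|D_iPT(x)|=\E\Big[T(\by)\sum_{i\text{ light}}\sigma_i\lambda_iQ_i\xi_i\Big]\le\Big(\sum_{i\text{ light}}\frac{\lambda_i\E[Q_i]}{2u}\Big)^{1/2}. \]
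When $x$ is uniform so is $\by$, and thus $\E[Q_i]$ averages to $\lambda_i$. By Jensen's inequality the light terms sum to at most
\[ \Big(\sum_{i\text{ light}}\frac{\lambda_i^2}{2u}\Big)^{1/2}\le\Big(\frac{\Delta}{2\kappa u^2}\Big)^{1/2}=\frac{\kappa}{\sqrt2\,u}. \]

\medskip\noindent{\bf Combining the bounds.}
We have shown that $V(u)\le\sqrt{-\kappa V'(u)}+\kappa/(\sqrt2u)$ for all $u>0$. The positive function $uV(u)/\kappa$ tends to zero as $u\to0$ and as $u\to\infty$, so it attains a maximum $z$. At the maximizer $-V'(u)=V(u)/u$, and the inequality becomes $z\le\sqrt z+1/\sqrt2$. This forces $z<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Let $U=3\Delta^{1/3}/\eta^2$. Summing over nonempty $S$ with $\hat T(S)\ne0$,
\[ \Cov(g,T)=\sum_Se^{-U\lambda(S)}\hat g(S)\hat T(S)+\sum_S\big(1-e^{-U\lambda(S)}\big)\hat g(S)\hat T(S). \]
By Cauchy--Schwarz and Lemma~\ref{lem:decay}, the first sum is at most $\sqrt{V(2U)}\le\eta$. The square of the second is at most
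\[ \Big(\sum_S\lambda(S)\hat g(S)^2\Big)\Big(\sum_S\frac{1-e^{-U\lambda(S)}}{\lambda(S)}\hat T(S)^2\Big)\le\Big(\sum_i\lambda_i\Inf_i(g)\Big)\int_0^UV(u)\,du. \]
Since $V(u)\le\min\{1,3\Delta^{1/3}/u\}$, the integral is at most $3\Delta^{1/3}(1+2\ln\frac1\eta)$.
\end{proof}

\begin{lemma}\label{lem:noisy-progress}
Let $\delta=1/k$, $d\ge k$, and $B=3(\log s)^{4/3}(1+2\ln\frac4\eps)$. For $f$ and $T$ as in Lemma~\ref{lem:reg-progress},
\[ \max_i\Inf_i^{(\delta,d)}(f)\ge\frac{\eps}{4B}\big(\Cov(f,T)-\eps/2\big). \]
\end{lemma}

\begin{proof}
Let $g=f^{\le k}$ and $z=\Cov(f,T)$. We may assume $z\ge\eps/2$. As $T$ has degree at most $k$, we have $z=\Cov(g,T)$. Theorem~\ref{thm:L2} with $\eta=\eps/4$ gives
\[ B\cdot\max_i\Inf_i(g)\ge(z-\eps/4)^2=\eps(z-\eps/2)+(z-3\eps/4)^2\ge\eps(z-\eps/2). \]
Finally, $\Inf_i^{(\delta,d)}(f)\ge(1-1/k)^k\,\Inf_i(g)\ge\frac14\Inf_i(g)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:noisy} and Corollary~\ref{cor:rec}}

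All three results follow from one statement about general criteria.

\begin{definition}
A criterion $\cC$ with values in $[0,1]$ is {\sl $(\alpha,\tau)$-productive} if there is a potential $\Psi$ with values in $[0,1]$ such that, for every $f:\bn\to\bits$:
\begin{enumerate}
\item[(i)] $\Psi(f)-\E_{\bb}[\Psi(f_{x_i=\bb})]\ge\alpha\,\cC_i(f)$ for every $i$;
\item[(ii)] $\max_i\cC_i(f)\ge\tau\,(2\Cov(f,T)/\eps-1)$ for every tree $T$ of size at most $s$ and depth at most $k$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:general}
Let $\cC$ be $(\alpha,\tau)$-productive, where $\alpha,\tau>0$. Suppose that either
\begin{enumerate}
\item[(a)] $T^\circ$ is grown by $\TopDown_f(\cC,t)$ with $\ln t>2/(\alpha\tau)$, using scores accurate to within $\tau/(4t)$; or
\item[(b)] $T^\circ$ is a complete tree of depth greater than $2/(\alpha\tau)$, and $\cC_{i(v)}(f_v)\ge\max_i\cC_i(f_v)-\tau/2$ at every internal node $v$.
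\end{enumerate}
Then $\error_f(T^\circ_f)\le\opt_s+3\eps/4$.
\end{theorem}

\subsection{Deducing the three results from Theorem~\ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\RInf_i(f)\le\|\cR f\|_2\le1$. By Lemmas~\ref{lem:drop} and~\ref{lem:reg-progress}, $\RInf$ is $(2\gamma,\gamma)$-productive. We may therefore take
\[ t=\lfloor e^{1/\gamma^2}\rfloor+1=s^{O((\log s)/\eps^2)}. \]

It remains to estimate the scores to within $\zeta=\gamma/(4t)$ and to label the leaves. Fewer than $2t$ nodes are ever created, and we use fresh examples for each. If $2^{-|\ell|}<\zeta$, then zero is an accurate estimate of every score at $\ell$. Otherwise, rejection sampling provides examples of $f_\ell$ at an expected cost of at most $1/\zeta$ examples each. (The fixed attributes are then rerandomized.)

Identify a polynomial of degree at most $k$ with its vector of $M\le(n+1)^k$ Fourier coefficients. We minimize the convex function
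\[ \cL_{f_\ell}(g)=\E\Big[(f_\ell(\bx)-g(\bx))^2+2\gamma\sum_i|D_ig(\bx)|\Big] \]
over the unit ball, which contains $\cR f_\ell$. One example gives an unbiased estimate of a subgradient, of norm at most $G=O(nM)$. Under these conditions, $R$ steps of projected stochastic gradient descent return a point $g$ whose expected excess objective is at most $G/\sqrt R$~\cite[Chapter~14]{SB14}.

The excess is at least $\|g-\cR f_\ell\|_2^2$, because $\cL_{f_\ell}(g)-\|g\|_2^2$ is convex. By Markov's inequality, $R=\mathrm{poly}(G,t)$ steps ensure $\|g-\cR f_\ell\|_2\le\zeta/2$ except with probability $1/(200t)$. In that case $\|D_ig\|_1$ is within $\zeta/2$ of $\RInf_i(f_\ell)$ for every $i$. As $|D_ig|\le\sqrt M$, a further $\mathrm{poly}(G,t)$ random points estimate all the $\|D_ig\|_1$ to within $\zeta/2$, with the same failure probability.

To label the leaves, estimate each $2^{-|\ell|}\E[f_\ell]$ to within $\eps/(4t)$ and take the sign. A wrong sign adds at most $\eps/(4t)$ to the error. A union bound and Theorem~\ref{thm:general}(a) complete the proof.
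\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Use the potential $1-\Stab_\rho(f)$ with every $\rho_i=1-\delta$. By~\eqref{eq:gain} and Lemma~\ref{lem:noisy-progress}, $\Inf^{(\delta,d)}$ is $(\alpha,\tau)$-productive with $\alpha=1/k$ and $\tau=\eps^2/(8B)$. Thus
\[ \frac2{\alpha\tau}=\frac{16kB}{\eps^2}=O\Big(\frac{(\log s)^{7/3}\log^2(1/\eps)}{\eps^2}\Big), \]
which gives the stated $t$. To obtain the scores at $\ell$ to within $\zeta=\tau/(4t)$, estimate the vector of Fourier coefficients of $f_\ell$ of degree at most $d$ to Euclidean error $\zeta/3$. Leaves of mass below $\zeta$, and the labels, are handled as in the previous proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
We follow the implementation of~\cite{BLT22}. Take $\delta,\alpha,\tau$ as in the last proof, $d=\infty$, and $K=\lfloor2/(\alpha\tau)\rfloor+1$. If $K\ge n$, then $f$ itself is a tree of size $2^K$ or less, so assume $K<n$.

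Let $\bz\in\bn$ have independent coordinates of mean $\rho=1-\delta$. Writing $xz$ for the coordinatewise product, $\E_{\bx}[f_v(\bx)f_v(\bx z)]=\sum_S\hat{f_v}(S)^2\prod_{j\in S}z_j$. Hence
\[ \Inf_i^{(\delta,\infty)}(f_v)=\frac{\rho}{1-\rho^2}\,\E\big[f_v(\bx)f_v(\bx\bz)(\bz_i-\rho)\big]. \]
Two queries therefore give unbiased estimates for all $i$ at once, each bounded by $2/\delta$. By Hoeffding's inequality, $O((K+\log n)/(\delta\tau)^2)$ queries give all $n$ values to within $\tau/4$, except with probability $2^{-K}/20$.

Let $T$ be the complete tree of depth $K$ in which each node queries the free attribute with the largest estimate. Label each leaf by the sign of an estimate of $\E[f_\ell]$ that is accurate to $\eps/4$, with the same failure probability. By a union bound over the nodes and Theorem~\ref{thm:general}(b), $\error_f(T)\le\opt_s+\eps$ with probability at least $0.9$. To evaluate $T(x)$ we compute only the $K+1$ nodes on the path of $x$. Each node uses its own randomness, and its result is stored for later evaluations.

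For the tester, run this algorithm with $\eps/3$, estimate $\error_f(T)$ to within $\eps/4$ from $O(1/\eps^2)$ random points, and accept if the estimate is at most $\beta+2\eps/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $T^\star$ be an optimal size-$s$ tree for $f$, cut off at depth $k$ with arbitrary labels on the new leaves. The cut affects at most an $s2^{-k}\le\eps/4$ fraction of inputs. Every restriction $T^\star_\ell$ has size at most $s$ and depth at most $k$. For any partial tree $T^\circ$ with random leaf $\bell$,
\[ \error_f(T^\circ_f)-\error_f(T^\star)=\tfrac12\E_{\bell}\Big[\langle f_{\bell},T^\star_{\bell}\rangle-\big|\E[f_{\bell}]\big|\Big]\le\tfrac12\E_{\bell}\big[\Cov(f_{\bell},T^\star_{\bell})\big]. \]
So if $\error_f(T^\circ_f)>\opt_s+3\eps/4$, the average covariance exceeds $\eps$, and (ii) gives
\begin{equation}\label{eq:avg}
\E_{\bell}\Big[\max_i\cC_i(f_{\bell})\Big]\ge\tau.
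\end{equation}

Suppose that the final tree has error greater than $\opt_s+3\eps/4$. Splitting never increases the error of the $f$-completion, so~\eqref{eq:avg} holds at every earlier stage. The algorithm did not run out of splits, since the error would then be zero. By (i), $\cC_i(f_\ell)=0$ whenever $i$ is already queried on the path to $\ell$, so only free attributes matter in~\eqref{eq:avg}. Also by (i), a split lowers $\E_{\bell}[\Psi(f_{\bell})]\in[0,1]$ by at least $\alpha$ times its score.

In case (a), when there are $j$ leaves, \eqref{eq:avg} provides a split of score at least $\tau/j$. The chosen split has true score at least $\tau/j-\tau/(2t)\ge\tau/(2j)$. The total decrease is at least
\[ \sum_{j=1}^{t-1}\frac{\alpha\tau}{2j}\ge\frac{\alpha\tau\ln t}2>1, \]
a contradiction. In case (b), build the tree level by level. Each level lowers the potential by at least $\alpha\tau/2$, and the total again exceeds $1$. \qed

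\section{Proof of Theorem~\ref{thm:lower}}

The lower bound rests on the fact that some power of $\Delta$ is needed in Theorem~\ref{thm:L2}.

\begin{theorem}\label{thm:hidden}
There is a $c>0$ such that, for infinitely many $K$, there are a $[-1,1]$-valued function $g$ on a boolean cube and a $\bits$-valued tree $T$ of depth at most $K$ with
\[ \Pr[g(\bx)\ne T(\bx)]\le K^{-c},\qquad|\E[g]|\le K^{-c},\qquad\max_i\Inf_i(g)\le K^{-1-c}. \]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower} assuming Theorem~\ref{thm:hidden}}

As in~\cite{BLT20}, we hide the attributes that ought to be queried first behind many attributes with higher scores. Asymptotics are as $K\to\infty$.

\paragraph{The target.}
Let $q=\lfloor(1+c/2)\log K\rfloor$ and $s=2^{(q+1)K}$. Take disjoint inputs $x^1,\dots,x^q$ for $g$, and a block $y^a\in\bits^K$ for each address $a\in\bits^q$. With $\chi$ denoting the product of the bits in a block, let
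\[ \pi_a(x)=\prod_{j=1}^q\frac{1+a_jg(x^j)}2,\qquad\bar f(x,y)=\sum_a\pi_a(x)\chi(y^a). \]
The $\pi_a(x)$ are nonnegative and sum to one, so $|\bar f|\le1$. To make the target boolean, add blocks $w^1,\dots,w^\Lambda\in\bits^\Lambda$ and set
\[ f(x,y,w)=\sign\Big(\bar f(x,y)-\sum_{j=1}^\Lambda2^{-j}\chi(w^j)\Big). \]
The subtracted term is uniform on the midpoints of $2^\Lambda$ equal subintervals of $[-1,1]$. Thus $|\E_wf-\bar f|\le2^{-\Lambda}$ pointwise, and $f=\bar f$ wherever $\bar f=\pm1$. Consider the tree that computes $a=(T(x^1),\dots,T(x^q))$ and outputs $\chi(y^a)$. It has depth at most $\log s$ and errs with probability at most $qK^{-c}$. Hence $\opt_s=o(1)$.

\paragraph{The scores.}
Let $\ell$ fix only $y$-attributes. Every Fourier set of $f_\ell$ that meets $w$ and has a nonzero coefficient contains a whole block $w^j$. So for every $i$,
\[ \big|\Inf_i^{(\delta,d)}(f_\ell)-\Inf_i^{(\delta,d)}(\bar f_\ell)\big|\le2^{1-\Lambda}+(1-\delta)^\Lambda. \]
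Choose $\Lambda$ to make this at most $K^{-1-c}$. The function $\bar f_\ell$ ignores $w$, and it is affine in each $g(x^j)$ with slope in $[-1,1]$. Every $x$- or $w$-attribute therefore has noisy influence at most $2K^{-1-c}$ on $f_\ell$.

If $i$ is a free attribute of $y^a$, then $D_i\bar f_\ell$ is $\pm\pi_a(x)$ times the product of the other free attributes of $y^a$. Count only Fourier sets with at most $K$ elements in each $x^j$. These have size at most $\log s\le d$, and so carry weight at least $(1-\delta)^{\log s}\ge\frac14$. Since $\|g^{\le K}\|_2\ge\langle g,T\rangle\ge1-2K^{-c}$,
\[ \Inf_i^{(\delta,d)}(\bar f_\ell)\ge\frac14\prod_{j=1}^q\frac{1+2a_j\E[g]+\|g^{\le K}\|_2^2}4\ge\frac14\Big(\frac{1-3K^{-c}}2\Big)^q\ge\frac{K^{-1-c/2}}8. \]
For large $K$ this exceeds $3K^{-1-c}$. By induction, along every path the algorithm queries all $2^qK$ of the $y$-attributes before any other attribute.

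\paragraph{The error.}
If $\log t\le2^qK/2$, only an $o(1)$ fraction of inputs reach depth $2^qK$. The output is then $o(1)$-close to a $\bits$-valued function of $y$ alone. The $\chi(y^a)$ are orthonormal, so the correlation of any such function with $f$ is at most
\[ 2^{-\Lambda}+\Big(\sum_a\E[\pi_a]^2\Big)^{1/2}\le2^{-\Lambda}+\Big(\frac{1+K^{-c}}2\Big)^{q/2}=o(1). \]
The error is therefore at least $\frac12-o(1)$. Finally, $\log s=O(K\log K)$, so $2^qK/2\ge(\log s)^{2+c/3}$ for large $K$. This proves Theorem~\ref{thm:lower} with constant $c/3$. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}

We build a gadget with real inputs, compose it with itself, and then return to bits.

Let $h:[0,1]^N\to\R$ be Lipschitz, with inputs uniform on $[0,1]^N$. Let $\Lip_ih(z)$ be its Lipschitz constant in coordinate $i$ when the other coordinates are fixed as in $z$, and put $J_i(h)=\E[\Lip_ih(\bz)^2]$. Note that $\sqrt{J_i}$ is a seminorm. Say that $h$ has {\sl cost at most $C$} if some algorithm computes $h$ exactly by reading coordinates adaptively, reads coordinate $i$ with probability $\lambda_i$, and satisfies $\sum_i\lambda_iJ_i(h)\le C$.

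\begin{proposition}\label{prop:gadget}
For every large $m$ there is a Lipschitz $h$ with variance $1-o(1)$ and cost $O(m^{-1/2})$.
\end{proposition}

\begin{proof}
The gadget is a weighted, continuous version of the Tribes function. For $r\ge1$ define the ramp $\psi_r(z)=\min\{1,4r^2\max\{0,z-\frac12\}\}$. It vanishes on $[0,\frac12]$ and equals $1$ with probability $\frac12(1-\frac1{2r^2})$. Let $c_0=\prod_{r\ge1}(1-\frac1{2r^2})>0$. On a block $z\in[0,1]^m$, define
\[ A_j(z)=\prod_{i=j}^m\psi_{i-j+1}(z_i),\qquad a=\frac1Z\Big(1+\sum_{j=1}^mA_j\Big),\qquad b=a\cdot(1-A_1), \]
where $Z$ is chosen so that $\|a\|_2=1$. Since $\|A_j\|_2^2\le2^{-(m-j+1)}$, we have $1\le Z\le4$ and $0\le b\le a\le m+1$.

For $j\le i$ we have $J_i(A_j)\le16(i-j+1)^4\,2^{-(i-j)}\cdot2^{i-m}$, and for $j>i$ we have $J_i(A_j)=0$. Sum the square roots over $j$, and use $\Lip_ib\le\Lip_ia+(m+1)\Lip_iA_1$. This gives
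\[ J_i(a)=O(2^{i-m}),\qquad J_i(b)=O(m^22^{i-m}). \]
The event $E=\{A_1=1\}$ has probability at most $2^{-m}$, and $\Pr[A_1=A_j=1]\ge c_0^22^{-m}$ for every $j$. By Cauchy--Schwarz,
\[ \E[a^2\mathbf 1_E]\ge\E[a\mathbf 1_E]^2/\Pr[E]=\Omega(m^22^{-m}). \]
As $b$ vanishes on $E$, it follows that $\|b\|_2^2\le1-\Omega(m^22^{-m})$.

Let $L=\lceil2^mm^{-3/2}\rceil$, so that $\|b\|_2^{L-1}\le e^{-\Omega(\sqrt m)}$. On $L+1$ blocks, define
\[ h(z^1,\dots,z^L,w)=\Big(\prod_{l=1}^La(z^l)-\prod_{l=1}^Lb(z^l)\Big)\cdot\frac{A_1(w)}{\|A_1\|_2}. \]
Then $1-\|b\|_2^L\le\|h\|_2\le1$. The support of $h$ has probability at most $2^{-m}$, so $\E[h]^2\le2^{-m}$ and $\Var(h)=1-o(1)$. Using $\|A_1\|_2^2\ge c_02^{-m}$,
\[ J_{z^l_i}(h)\le2J_i(a)+2\|b\|_2^{2(L-1)}J_i(b)=O(2^{i-m}),\qquad J_{w_i}(h)\le\frac{J_i(A_1)}{\|A_1\|_2^2}=O(i^4). \]

To {\sl scan} a block is to read its coordinates in order until one is at most $\frac12$. The block is {\sl full} if there is no such coordinate. The algorithm for $h$ scans every $z^l$. If none is full, then $a(z^l)=b(z^l)$ for all $l$, and it outputs $0$. Otherwise it scans $w$, and outputs $0$ if $w$ is not full. In the remaining case it reads the whole input.

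Some $z^l$ is full with probability $p\le L2^{-m}=O(m^{-3/2})$. So $z^l_i$ is read with probability at most $2^{1-i}+2^{-m}\le2^{2-i}$, and $w_i$ with probability $p2^{1-i}$. The cost is
\[ O(Lm2^{-m})+O\Big(p\sum_ii^42^{-i}\Big)=O(m^{-1/2}).\qedhere \]
\end{proof}

\begin{remark}\label{rem:osss}
Corollary~3.4 of~\cite{OSSS05} bounds the variance of a real-valued tree $h$ by its depth times $\sum_i\lambda_i\Inf_i(h)$. Sections~3.5 and~4 there raise the question of whether the depth can be replaced by an absolute constant. It cannot. Write each input of the gadget in binary to high precision, rounding to midpoints. The branching of the algorithm depends only on leading bits. In the limit the variance is unchanged, and bit $j$ of coordinate $i$ has influence at most $4^{-j}J_i(h)$. The ratio of the variance to $\sum_i\lambda_i\Inf_i$ is thus $\Omega(\sqrt m)$.
\end{remark}

\begin{proposition}\label{prop:compose}
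There is an $N\ge2$ such that for every $r\ge1$, some Lipschitz $G_r:[0,1]^{N^r}\to[0,1]$ has cost at most $2^{-r}$ and a uniformly distributed output.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:gadget}, fix $h$ with mean $0$, variance $1$, and cost at most $\frac14$. Let $W$ be $M^{-1/2}$ times the sum of $M$ copies of $h$ on disjoint inputs, and let $Y=W+z_0/2$ for one further input $z_0$. Then $Y$ has cost at most $\frac14+\frac14$. Its density at $y$ is $2\Pr[y-\frac12\le W\le y]$. By the central limit theorem we can fix $M$ so that this is at most $1$ for all $y$. The distribution function $F$ of $Y$ is then $1$-Lipschitz, so $G_1=F(Y)$ is uniform and has cost at most $\frac12$. Let $N$ be its number of inputs.

Define $G_r$ by applying $G_1$ to $N$ copies of $G_{r-1}$ on disjoint inputs, evaluating a copy only when its value is requested. The copies are independent and uniform, so $G_r$ is uniform. Consider coordinate $j$ of copy $i$. Its Lipschitz constant is at most the product of $\Lip_iG_1$, which depends only on the other copies, and $\Lip_jG_{r-1}$, which depends only on copy $i$. Hence $J_{(i,j)}(G_r)\le J_i(G_1)J_j(G_{r-1})$. Whether copy $i$ is requested also depends only on the other copies, so the reading probabilities multiply. The cost is therefore at most $\frac12\cdot2^{-(r-1)}$.
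\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $\theta=2^{-r/4}$ and $\sigma=N^{-2r}$. Represent input $i$ of $G_r$ by a block of $n_i=\lfloor J_i(G_r)/\sigma\rfloor+1$ bits, as follows. Partition $[0,1]$ into consecutive intervals of lengths $\binom{n_i}{j}2^{-n_i}\le n_i^{-1/2}$, for $j=0,\dots,n_i$. If the block contains $j$ ones, let $z_i$ be the point at relative position $U_i$ in interval $j$. Here the $U_i$ are independent and uniform on $[0,1]$.

The $z_i$ are independent and uniform, so $H(x,U):=G_r(z)-\frac12$ is uniform on $[-\frac12,\frac12]$. Let $\bar H(x)=\E_UH(x,U)$. Flipping a bit of block $i$, or changing $U_i$, moves $z_i$ by at most $n_i^{-1/2}$. The resulting mean squared change in $H$ is at most $J_i(G_r)/n_i\le\sigma$. By Jensen's inequality, every bit has influence at most $\sigma$ on $\bar H$. By the Efron--Stein inequality in the variables $U_i$,
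\[ \E[(H-\bar H)^2]\le N^r\sigma\le\theta^4. \]

Let $g$ be $\bar H/\theta$ clipped to $[-1,1]$. Its influences are at most $\sigma/\theta^2$. We have $g=\sign(H)$ unless $|H|\le2\theta$ or $|H-\bar H|>\theta$, which happens with probability at most $4\theta+\theta^2\le5\theta$. In particular $|\E[g]|\le10\theta$.

For each fixed $U$, the algorithm for $G_r$ gives a decision tree for $\sign(H(\cdot,U))$. On average over $x$ and $U$, the number of bits it reads is
\[ \sum_i\lambda_in_i\le2^{-r}/\sigma+N^r\le2\theta^4/\sigma. \]
Cut these trees off at depth $K=\lceil\theta^3/\sigma\rceil$. By Markov's inequality this changes the output with probability at most $2\theta$. So for some $U$, the resulting tree $T$ has $\Pr[g\ne T]\le7\theta$. The influences of $g$ are at most $\sigma/\theta^2\le2\theta/K$. Finally, $K\to\infty$ with $r$ and $K\le N^{2r}$, so $10\theta\le K^{-c}$ for $c=1/(9\log N)$ and all large $r$.
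\end{proof}

\section{Conclusion and discussion}

A greedy algorithm that uses only low-order correlations can come within $\eps$ of the best size-$s$ tree, for any target, at size $s^{O((\log s)/\eps^2)}$. Noisy influence attains the same error, but in the worst case it needs larger trees. We leave three questions open.

\begin{enumerate}
\item {\sl The exact exponent for noisy influence?} Theorems~\ref{thm:noisy} and~\ref{thm:lower} place it between $1+c$ and $4/3$, and our $c$ is very small. A first step is to find the best power of $\Delta$ in Theorem~\ref{thm:L2}.

\item {\sl Regularized influence from few queries?} An estimator for $\RInf$ that uses $\mathrm{poly}(\log s,1/\eps)\cdot\log n$ queries would give the size bound of Theorem~\ref{thm:main} within the query budget of Corollary~\ref{cor:rec}.

\item {\sl Polynomial size?} Theorem~\ref{thm:general} gives trees of size $\mathrm{poly}(s)$ for any criterion with $\alpha\tau=\Omega(1/\log s)$. For constant $\eps$, is there such a criterion that does not search over subtrees?
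\end{enumerate}

\end{document}
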